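# Quantum estimation of one eigenvalue of an arbitrary matrix from an approximate eigenvector

Claude

*Autonomous unpublished manuscript*

## Abstract

The sensitivity of an eigenvalue is determined by its own left and right eigenvectors. The Chebyshev eigenvalue estimator of Low and Su instead has a cost determined by the conditioning of the whole matrix, and it requires a real spectrum. We remove both restrictions.

Let $A$ be any square matrix, block encoded with normalization $\alpha$. Let $\lambda\in\mathbb C$ be an eigenvalue whose *local condition number* at scale $\epsilon$ has a known bound $\kappa$. Suppose a unitary prepares a state within distance $c/\kappa$ of the eigenvector, where $c$ is a small absolute constant. We estimate $\lambda$ to accuracy $\epsilon$, with failure probability $p$, using $\mathbf O(\alpha\kappa\epsilon^{-1}\log(1/p))$ queries to the block encoding and $\mathbf O(\kappa\log(1/p))$ state preparations. Nothing is assumed about the other eigenvalues.

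The local condition number is always finite, and it is at most Wilkinson's condition number when $\lambda$ is simple. In the setting of Low and Su it is at most a constant times their parameter $\alpha_{\mathbf U}$, which can be exponentially larger in $\alpha/\epsilon$.

When $\kappa\ge3$ and $\epsilon$ is below a small constant multiple of $\alpha/\kappa$, both query counts and the allowed distance are optimal up to constant factors. For $\epsilon\le\alpha/32$, a weighted sum of the two counts is also optimal near every eigenpair of every matrix of norm at most $\alpha/2$.

## 1 Introduction

A non-normal matrix can have one well-conditioned eigenvalue while the rest of its spectrum is complex, defective or extremely sensitive. The goal of this work is to estimate such an eigenvalue on a quantum computer without paying for the rest of the spectrum.

We develop: (i) a projection onto a subspace that depends on the unknown eigenvalue; (ii) a Heisenberg-limited estimator that starts from a sufficiently accurate eigenvector; (iii) a variant that needs no bound on the condition number; and (iv) lower bounds. Table 1 compares the estimator with earlier methods.

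### 1.1 Eigenvalue estimation

Throughout, $A$ is a square matrix, and $Av=\lambda v$ with $\|v\|=1$. An oracle $O_A$ block encodes $A/\alpha$, and an oracle $O_\psi$ prepares a *guiding state* $\psi$ close to $v$. The task is to output a complex number within $\epsilon$ of $\lambda$ with probability at least $1-p$, where $0<\epsilon\le\alpha$ and $0<p\le1/3$.

Improving on Shao [3], Low and Su [1, Theorem 3] solved this problem when all eigenvalues of $A$ are real. Let $\mathbf U_j$ be the Chebyshev polynomials of the second kind, and let
$$\alpha_{\mathbf U}\ge\max_{0\le j<n}\|\mathbf U_j(A/\alpha)\|,\qquad n=\mathbf\Theta(\alpha/\epsilon).$$
They require $\|\psi-v\|=\mathbf O(\sqrt{\epsilon/\alpha}/\alpha_{\mathbf U})$ and make $\mathbf O(\alpha\alpha_{\mathbf U}\epsilon^{-1}\log(1/p))$ queries to both oracles. If $A=S\Lambda S^{-1}$ is diagonalizable and $\alpha\ge2\|A\|$, one can take $\alpha_{\mathbf U}=\mathbf O(\kappa_S)$, where $\kappa_S=\|S\|\|S^{-1}\|$. They also treat a leading eigenvalue of known modulus, at a cost proportional to $\kappa_S$ [1, Theorem 12].

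Block preconditioning [2] lowers the state preparation cost of this method, and linear solvers are now optimal in both oracles at once [4, 5]. The system being solved, however, still has a condition number set by all of $A$.

Other algorithms relax the assumption of a real spectrum. Alase and Karuvade [6] use resolvents for eigenvalues on a curve. The algorithms of [7, 8] search the plane for small singular values of $A-\mu$, and convert these to eigenvalues through a global condition number. Zhang, Wu and Yuan [9] assume that the initial state has a sparse expansion in the eigenbasis. Dalzell and Su [10] implement a spectral projection with normalization close to its norm, under gap and spectral-set assumptions. Individual eigenvalue condition numbers appear in the cost study of transcorrelated Hamiltonians in [11]. We know of no earlier estimator for general matrices whose guarantees depend only on the conditioning of the target eigenvalue and tolerate a guiding error independent of $\epsilon$.

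### 1.2 Local condition number

For a scale $r>0$, define the *local condition number*
$$\kappa_r=\kappa_r(A,v)=\min_{\ell:\ \langle\ell,v\rangle=1}\left(\|\ell\|^2+\frac{\|(A-\lambda)^\dagger\ell\|^2}{r^2}\right)^{1/2}.\tag{1}$$
The vector $\ell$ is an approximate left eigenvector. It appears only in the analysis, and the algorithm has no access to it. Directly from (1),
$$1\le\kappa_s\le\kappa_r\le(s/r)\,\kappa_s\qquad(0<r\le s).\tag{2}$$

Appendix A compares $\kappa_r$ with familiar quantities. If $\lambda$ is simple, then $\kappa_r$ is at most Wilkinson's condition number $\kappa(\lambda)$ [12], the inverse overlap of the unit left and right eigenvectors. In turn, $\kappa(\lambda)\le\kappa_S$. If $\lambda$ is real, then $\kappa_\epsilon=\mathbf O(\alpha_{\mathbf U})$. There are matrices with real spectra for which $\kappa_\epsilon\le2$ and $\alpha_{\mathbf U}=e^{\mathbf\Omega(\alpha/\epsilon)}$.

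### 1.3 Quantum eigenvalue estimation

Our main result is the following theorem, proved in Section 4.

**Theorem 2 (Eigenvalue estimation with a local condition number).** *There is an absolute constant $c>0$ with the following property. Let $(\lambda,v)$ be any eigenpair of any square matrix $A$. Suppose we are given $r\in[\epsilon,\alpha]$ and $\kappa\ge\kappa_r$ such that $\|\psi-v\|\le c\epsilon/(r\kappa)$. Then $\lambda$ can be estimated to accuracy $\epsilon$ with probability at least $1-p$ using*
$$\mathbf O\!\left(\frac{\alpha\kappa}{\epsilon}\log\frac1p\right)\text{ queries to }O_A,\qquad \mathbf O\!\left(\frac{r\kappa}{\epsilon}\log\frac1p\right)\text{ queries to }O_\psi.$$

The principal case is $r=\epsilon$. It implies [1, Theorem 3] up to constants and strengthens it in four ways:

1. The spectrum may be complex.
2. The parameter $\alpha_{\mathbf U}$ is replaced by $\kappa_\epsilon$.
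3. The number of state preparations drops by a further factor $\alpha/\epsilon$.
4. The allowed guiding error grows by a further factor $\sqrt{\alpha/\epsilon}$.

Larger values of $r$ let a more accurate guiding state compensate for poor conditioning.

| Method | Spectrum | Queries to $O_A$ | Queries to $O_\psi$ | Guiding error |
|---|---|---|---|---|
| Amplitude estimation [13] of $\langle\psi,A\psi\rangle$ | any | $\alpha/\epsilon$ | $\alpha/\epsilon$ | $\epsilon/\alpha$ |
| Low and Su [1, Theorem 3] | real | $\alpha_{\mathbf U}\alpha/\epsilon$ | $\alpha_{\mathbf U}\alpha/\epsilon$ | $\sqrt{\epsilon/\alpha}/\alpha_{\mathbf U}$ |
| Theorem 2, $r=\epsilon$ | any | $\kappa_\epsilon\alpha/\epsilon$ | $\kappa_\epsilon$ | $1/\kappa_\epsilon$ |
| Theorem 2, $\epsilon\le r\le\alpha$ | any | $\kappa_r\alpha/\epsilon$ | $\kappa_r r/\epsilon$ | $\epsilon/(r\kappa_r)$ |

*Table 1. Costs and allowed guiding errors at constant failure probability, up to constant factors. Block preconditioning [2] lowers the state preparation cost in the second row.*

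If the guiding error is a sufficiently small multiple of $1/\kappa_\epsilon$, no bound on $\kappa_\epsilon$ needs to be known. The price is an additive $\log\log\kappa_\epsilon$ next to $\log(1/p)$ (Theorem 3).

### 1.4 Kernel projection and planar history states

Low and Su obtain a history state by inverting a matrix built from $A$, so every part of $A$ affects the cost. We instead describe the history state as a vector in the kernel of a matrix that depends affinely on $\lambda$. We substitute $A$ for $\lambda$, filter the singular values, and compress the system register to the guiding state. Before compression there need be no useful spectral gap. After compression, a single approximate left eigenvector certifies one (Theorem 1).

To read out a complex eigenvalue, we use a two-dimensional clock whose sites are weighted by the inverse of their distance from the origin. A discrete trace inequality shows that the readout succeeds with constant probability.

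Several ingredients come from earlier work. Projections onto the kernel of an augmented matrix are used in the linear solvers of [14, 4], and Chebyshev eigenstate filters in [15]. The weight placed on the initial condition is a form of block preconditioning [2]. The dual-witness argument is in the spirit of the effective spectral gap lemma [16]. The clock weights were suggested by the Cauchy–Pompeiu formula and by estimates for functions of normal operators [17].

### 1.5 Lower bounds

Section 5 proves optimality in two senses. Theorem 4 applies near each eigenpair of each matrix with $\|A\|\le\alpha/2$, for $\epsilon\le\alpha/32$. It shows that Theorem 2 has optimal total cost when one state preparation is priced at $\alpha/r$ matrix queries.

Theorem 5 is a worst-case bound for $\kappa\ge3$ and $\epsilon\le c\alpha/(8\kappa)$. It shows that for $r=\epsilon$, each query count and the guiding error are separately optimal. In both theorems, the factor $\log(1/p)$ comes from a growth argument modeled on that of Mande and de Wolf [18].

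Section 2 collects preliminaries, and Section 6 discusses limitations.

## 2 Preliminaries

We fix notation in Section 2.1. Sections 2.2 and 2.3 state the algorithmic and analytic tools.

### 2.1 Notation and terminology

Inner products are conjugate-linear in the first argument, and $\|\cdot\|$ is the Euclidean or operator norm. The symbols $\mathbf O$, $\mathbf\Omega$ and $\lesssim$ hide absolute constants unless stated otherwise. We write $\mathbf T_j$ for Chebyshev polynomials of the first kind, and we set
$$X=\frac A{2\alpha},\qquad z=\frac\lambda{2\alpha},\qquad\text{so that }|z|\le\tfrac12.$$
A query is a call to an oracle or its inverse, possibly controlled. Arbitrary one- and two-qubit gates are allowed.

### 2.2 Block encoding

A unitary *block encodes* a possibly rectangular matrix if that matrix is a designated block of the unitary. We use the standard rules for products, tensor products, linear combinations and increasing the normalization [19].

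We also use quantum singular value transformation (QSVT) [19, Corollary 18]. Let $U$ block encode $D$, and let $R$ be a real polynomial of degree $d$ with $|R|\le1$ on $[-1,1]$. If $R$ is even, then $R(\sqrt{D^\dagger D})$ can be block encoded with $d$ calls to $U$ or $U^\dagger$. If $R$ is even or odd and $D\ge0$, the same holds for $R(D)$. The number of extra gates per call is linear in the number of ancillas.

Amplitude estimation [13] estimates the square root of a circuit's acceptance probability to additive error $h$. It uses $\mathbf O(1/h)$ calls and succeeds with probability at least $8/\pi^2$.

Imperfect guiding states are handled by the hybrid argument [20].

**Lemma 1 (Replacing the guiding state).** *There is a unitary $O_v$ that prepares $v$ up to a phase and has the following property. In any circuit with $Q$ queries to $O_\psi$, replacing $O_\psi$ by $O_v$ changes the circuit by at most $Q\|\psi-v\|$ in norm.*

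*Proof.* Choose the phase of $v$ so that $\langle v,\psi\rangle\ge0$. This does not increase $\|\psi-v\|$ or change $\kappa_r$. The plane rotation $R$ taking $\psi$ to $v$ satisfies $\|R-I\|=\|\psi-v\|$. Put $O_v=RO_\psi$ and replace the queries one at a time. ∎

### 2.3 Tools from analysis

**Lemma 2 (Fejér filter).** *For an integer $m\ge2$, define $F_m(\sin\theta)=\sin^2(m\theta)/(m^2\sin^2\theta)$. Then $F_m$ is an even polynomial of degree $2m-2$, $F_m(0)=1$, and*
$$0\le F_m(\sigma)\le\frac1{1+m^2\sigma^2/16}\qquad(|\sigma|\le1).$$

*Proof.* The first claims follow from $F_m(\sigma)=\mathbf U_{m-1}(\sqrt{1-\sigma^2})^2/m^2$. Let $\sigma=\sin\theta$ with $0<\theta\le\pi/2$. If $\theta\ge\pi/m$, then $m\sigma\ge2$, and $F_m(\sigma)\le(m\sigma)^{-2}$ suffices. Otherwise, keep the terms $j=0$ and $j=m-1$ in the identity
$$m^2\csc^2(m\theta)=\sum_{j=0}^{m-1}\csc^2(\theta+j\pi/m).$$
This gives $1/F_m(\sigma)\ge1+\sigma^2\csc^2(\pi/m-\theta)\ge1+m^2\sigma^2/\pi^2$. ∎

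For $k,t\in\mathbb Z_n^2$, let $\chi_k(t)=e^{2\pi i k\cdot t/n}$. The Hausdorff–Young inequality gives, for all coefficients $a_k$,
$$\Big(\frac1{n^2}\sum_t\Big|\sum_ka_k\overline{\chi_k(t)}\Big|^6\Big)^{1/6}\le\Big(\sum_k|a_k|^{6/5}\Big)^{5/6}.\tag{3}$$

Finally, we need the two-constants theorem [21, Section 4.3]. Let $\mathcal I\subset(-4,4)$ be a closed interval of positive length, and let $\zeta_0\in(-4,4)\setminus\mathcal I$. Suppose $P$ is holomorphic near the disk $|\zeta|\le4$, with $|P|\le E$ on the disk and $|P|\le p$ on $\mathcal I$. Then
$$|P(\zeta_0)|\le p^{\omega}E^{1-\omega},\tag{4}$$
where $\omega\in(0,1)$ depends only on $\mathcal I$ and $\zeta_0$.

## 3 Kernel projection at an unknown eigenvalue

In this section we project an ancilla register onto a subspace that depends on $z$. Section 3.1 establishes a spectral gap, and Section 3.2 turns it into an algorithm.

### 3.1 Spectral gap after compression

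Let $C(y)=C_0-yC_1$, where $C_0$ and $C_1$ are known rectangular matrices. Assume that $C_0/\beta$ and $C_1/\beta$ have query-free block encodings, and that
$$C(z)C(z)^\dagger\ge I.\tag{5}$$
Substituting the input matrix for the scalar gives
$$\mathbf C=C_0\otimes I-C_1\otimes X=C(z)\otimes I-C_1\otimes(X-z).$$
One query to $O_A$ block encodes $\mathbf C/(2\beta)$.

Fix $0<r\le\alpha$ and put $m=\lceil2\alpha/r\rceil$. Define
$$F=F_m\!\left(\frac{\sqrt{\mathbf C^\dagger\mathbf C}}{2\beta}\right),\qquad K=(I\otimes v^\dagger)\,F\,(I\otimes v).\tag{6}$$
Then $0\le K\le I$. By QSVT, $K$ can be block encoded with two queries to $O_v$ and $2m-2\le4\alpha/r$ queries to $O_A$. Here the system register serves as an ancilla.

**Lemma 3 (Compressed gap).** *Let $\kappa\ge\kappa_r$ and $\Gamma=(1+5\beta r/\alpha)\kappa$. Then $K$ is the identity on $\ker C(z)$, and $0\le K\le1-\Gamma^{-2}$ on the orthogonal complement.*

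*Proof.* For every $x$ we have $\mathbf C(x\otimes v)=C(z)x\otimes v$. If $C(z)x=0$, then $F$ fixes $x\otimes v$, so $Kx=x$. Since $K$ is Hermitian, it preserves the orthogonal complement of the kernel.

Let $x$ be a unit vector in that complement. Then $x=C(z)^\dagger y$ for some $y$, and $\|y\|\le1$ by (5). Put
$$\tau=\frac m{8\beta},\qquad\Phi=x\otimes v,\qquad\Xi=(I+\tau^2\mathbf C^\dagger\mathbf C)^{-1}\Phi.$$
By Lemma 2 and the spectral theorem,
$$\gamma^2:=1-\langle x,Kx\rangle\ge\langle\Phi,\Phi-\Xi\rangle=\|\Phi-\Xi\|^2+\tau^2\|\mathbf C\Xi\|^2.\tag{7}$$

Let $\ell$ attain the minimum in (1). Then $\|\ell\|\le\kappa$ and $\|(X-z)^\dagger\ell\|\le r\kappa/(2\alpha)$. Hence the vector
$$\mathbf C^\dagger(y\otimes\ell)=x\otimes\ell-C_1^\dagger y\otimes(X-z)^\dagger\ell$$
has norm at most $(1+\beta r/(2\alpha))\kappa$. Also,
$$\langle y\otimes\ell,\mathbf C\Phi\rangle=\langle y,C(z)x\rangle\langle\ell,v\rangle=1.$$
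Splitting $\Phi=\Xi+(\Phi-\Xi)$ and using (7), we get
$$1=\langle y\otimes\ell,\mathbf C\Xi\rangle+\langle\mathbf C^\dagger(y\otimes\ell),\Phi-\Xi\rangle\le\left(\frac1\tau+1+\frac{\beta r}{2\alpha}\right)\kappa\gamma.$$
Since $1/\tau\le4\beta r/\alpha$, it follows that $\gamma\ge1/\Gamma$. ∎

### 3.2 Summary of kernel projection

The algorithm has three steps.

1. Block encode the filter $F$ by QSVT.
2. Conjugate by $O_\psi$ to compress the system register.
3. Apply a Chebyshev filter to the compressed operator by a second QSVT.

**Theorem 1 (Kernel projection).** *Let $C(y)=C_0-yC_1$ satisfy (5), where $C_0/\beta$ and $C_1/\beta$ have query-free block encodings. Given $0<r\le\alpha$, $\kappa\ge\kappa_r$ and $0<\eta<1$, put*
$$d=\left\lceil\left(1+\frac{5\beta r}\alpha\right)\kappa\ln\frac2\eta\right\rceil.$$
*The orthogonal projection onto $\ker C(z)$ can be block encoded with error at most $\eta+2d\|\psi-v\|$. The circuit makes $2d$ queries to $O_\psi$ and at most $4d\alpha/r$ queries to $O_A$.*

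*Proof.* First use $O_v$ in place of $O_\psi$. With $\Gamma>1$ as in Lemma 3, put $a=1-\Gamma^{-2}$ and
$$R(y)=\frac{\mathbf T_d(y/a)}{\mathbf T_d(1/a)}.$$
This polynomial has definite parity, satisfies $R(1)=1$, and is bounded by $1$ on $[-1,1]$.

Since $1/a\ge1+\Gamma^{-2}\ge\cosh(1/\Gamma)$, we have $\mathbf T_d(1/a)\ge e^{d/\Gamma}/2\ge1/\eta$. Thus $|R|\le\eta$ on $[0,a]$. By Lemma 3, $R(K)$ is within $\eta$ of the projection.

QSVT implements $R(K)$ with $d$ calls to the block encoding of $K$, which gives the query counts. Lemma 1 bounds the effect of using $O_\psi$. ∎

## 4 Quantum eigenvalue estimation

We now choose a matrix $C(y)$ whose kernel reveals $z$. Section 4.1 defines it, and Section 4.2 analyzes the readout. The estimator is assembled in Section 4.3. Section 4.4 treats an unknown condition number.

### 4.1 Planar history states

Let $n\ge2$ be a power of two. The clock has basis states $t\in\mathbb Z_n^2$. Represent each coordinate in $(-n/2,n/2]$ and put $|t|=\max(|t_1|,|t_2|)$. At most $8j$ sites have $|t|=j\ge1$.

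Let $e_1,e_2$ be the coordinate vectors, and let $(V_af)(t)=f(t+e_a)$. The operator
$$Z=\frac{V_1+V_1^\dagger}2+i\,\frac{V_2+V_2^\dagger}2$$
has eigenvectors $\chi_k$ with eigenvalues
$$z_k=\cos\frac{2\pi k_1}n+i\cos\frac{2\pi k_2}n.$$
Put $\xi_k=n(z_k-z)$, the rescaled error of the guess $z_k$. We expand functions on the clock as $f=\sum_k\hat f(k)\chi_k$, so that $\|\hat f\|^2=n^{-2}\sum_t|f(t)|^2$.

Let $w(t)$ be the smallest power of two that is at least $1+|t|$. Then $w(0)=1$, and $w(t)\le2|t|\le n$ for $t\ne0$. Define
$$W=\operatorname{diag}\sqrt{w(t)},\qquad\|f\|_w^2=\frac1n\sum_t\frac{|f(t)|^2}{w(t)}.$$
Since $w\le n$ and $\sum_t1/w(t)\le1+\sum_{j=1}^{n/2}8j/(1+j)\le4n$, we have
$$\|\hat f\|\le\|f\|_w,\qquad\|\chi_k\|_w^2\le4.\tag{8}$$

On three copies of the clock space, define
$$C(y)=\begin{bmatrix}\sqrt n\,|0\rangle\langle0|&-I&0\\ n(W^{-1}ZW-y)&0&-I\end{bmatrix}.\tag{9}$$
The two identity blocks ensure (5).

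Each $W^{-1}V_a^{\pm1}W$ is a shift times a diagonal matrix with entries in $\{2^{-1/2},1,2^{1/2}\}$. Thus $W^{-1}ZW$ has an exact block encoding with normalization $2\sqrt2$ and $\operatorname{polylog}(n)$ gates. Since $\sqrt n+2+2\sqrt2\,n\le5n$, we may take $\beta=5n$.

The kernel of $C(z)$ consists of the vectors
$$x_f=\left(\frac{W^{-1}f}{\sqrt n},\ f(0)|0\rangle,\ \frac{W^{-1}g}{\sqrt n}\right),\qquad g=n(Z-z)f,$$
where $f$ is arbitrary. Note that $\hat g(k)=\xi_k\hat f(k)$ and
$$\|x_f\|^2=\|f\|_w^2+|f(0)|^2+\|g\|_w^2.$$
Let $b=(0,|0\rangle,0)$. The *planar history state* is the orthogonal projection of $b$ onto this kernel, left unnormalized.

### 4.2 Trace inequality and Fourier readout

The next lemma bounds the value of a function at the origin. The important point is that its constant does not depend on $n$.

**Lemma 4 (Trace inequality).** *Let $|z|\le1/2$ and $M\ge1$. For every $f$, with $g=n(Z-z)f$,*
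$$|f(0)|\lesssim M\|\hat f\|+M^{-1/3}\|g\|_w.$$

*Proof.* We first show that
$$\#\{k:|\xi_k|\le s\}\le16s^2\qquad(s\ge1).$$
This is trivial if $s>n/4$. Otherwise, each $\cos(2\pi k_a/n)$ lies in an interval of length $2s/n$ inside $[-3/4,3/4]$. The sine has modulus at least $1/2$ there, so the angle lies in one of two arcs of length at most $4s/n$. Each arc contains at most $2s/\pi+1\le2s$ grid points, which proves the count.

Put $\rho_k=(M^2+|\xi_k|^2)^{1/2}$. Summing over the shells $2^jM\le\rho_k<2^{j+1}M$ gives, for each fixed $\nu>2$,
$$\sum_k\rho_k^{-\nu}\lesssim M^{2-\nu}.\tag{10}$$
We use only $\nu=12/5$, $3$ and $4$.

Let $h_k=\overline{\xi_k}/\rho_k^2$ and $H(t)=\sum_kh_k\overline{\chi_k(t)}$. Since $1=M^2/\rho_k^2+h_k\xi_k$,
$$f(0)=\sum_k\hat f(k)=\sum_k\frac{M^2}{\rho_k^2}\hat f(k)+\frac1{n^2}\sum_tg(t)H(t).$$
By Cauchy–Schwarz and (10), the first term is $\mathbf O(M\|\hat f\|)$. The second has modulus at most $\|g\|_w(n^{-3}\sum_tw(t)|H(t)|^2)^{1/2}$. It remains to prove
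$$\frac1{n^3}\sum_tw(t)|H(t)|^2\lesssim M^{-2/3}.\tag{11}$$

For $t=0$, Hölder's inequality and (10) give
$$|H(0)|\le\sum_k\rho_k^{-1}\le n^{4/3}\Big(\sum_k\rho_k^{-3}\Big)^{1/3}\lesssim n^{4/3}M^{-1/3}.$$
This term therefore satisfies the bound in (11).

For the other terms, define for $a=1,2$
$$D_a(t)=(e^{2\pi it_a/n}-1)H(t)=\sum_k(h_{k+e_a}-h_k)\overline{\chi_k(t)}.$$
The real derivative of $\xi\mapsto\bar\xi/(M^2+|\xi|^2)$ has norm at most $1/(M^2+|\xi|^2)$. The segment from $\xi_k$ to $\xi_{k+e_a}$ has length at most $2\pi$, and on it $(M^2+|\xi|^2)^{1/2}\ge\rho_k/(1+2\pi)$. Hence $|h_{k+e_a}-h_k|\lesssim\rho_k^{-2}$. By (3) and (10),
$$\Big(\frac1{n^2}\sum_t|D_a(t)|^6\Big)^{1/6}\lesssim\Big(\sum_k\rho_k^{-12/5}\Big)^{5/6}\lesssim M^{-1/3}.$$

Now use $|e^{2\pi it_a/n}-1|\ge4|t_a|/n$ and $w(t)\le2|t|$, followed by Hölder's inequality:
$$\begin{aligned}\frac1{n^3}\sum_{t\ne0}w(t)|H(t)|^2&\le\sum_{a=1}^2\frac1{n^2}\sum_{t\ne0}\frac n{|t|}|D_a(t)|^2\\&\le\sum_{a=1}^2\Big(\frac1{n^2}\sum_{t\ne0}\frac{n^{3/2}}{|t|^{3/2}}\Big)^{2/3}\Big(\frac1{n^2}\sum_t|D_a(t)|^6\Big)^{1/3}.\end{aligned}$$
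The expression in the first parentheses is at most $8n^{-1/2}\sum_{j\le n/2}j^{-1/2}\le16$. This proves (11). ∎

**Lemma 5 (Fourier readout).** *There is an absolute constant $c_0\in(0,1]$ such that the planar history state $x_f$ satisfies*
$$\|\hat f\|\ge c_0,\qquad\sum_k|\xi_k|^2|\hat f(k)|^2\le1.$$

*Proof.* As $x_f$ is a projection of a unit vector, $\|g\|_w\le1$. The second claim follows by applying (8) to $g$.

Rounding two angles to the grid gives a frequency $k$ with $|\xi_k|\le\sqrt2\pi$. The kernel vector $x_{\chi_k}$ has inner product $1$ with $b$. By (8), its squared norm is at most $4+1+8\pi^2<84$. Therefore
$$f(0)=\langle b,x_f\rangle=\|x_f\|^2\ge1/84.$$
Apply Lemma 4 with an absolute constant $M$ so large that the second term contributes at most $1/168$. This bounds $\|\hat f\|$ from below. ∎

### 4.3 Summary of quantum eigenvalue estimation

Let $M=8/c_0$, and let $n$ be the smallest power of two that is at least $3M\alpha/\epsilon$.

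1. Apply Theorem 1 to the state $b$, using the matrix (9) and $\eta=c_0/16$.
2. Select the first of the three blocks and apply a block encoding of the contraction $W/\sqrt n$.
3. Apply the Fourier transform $|t\rangle\mapsto n^{-1}\sum_k\overline{\chi_k(t)}|k\rangle$ and measure. Record $z_k$ if all postselections succeed.
4. Repeat $\mathbf O(\log(1/p))$ times. Output $2\alpha$ times the coordinatewise median of the records, or $0$ if there are none.

**Theorem 2 (Eigenvalue estimation with a local condition number).** *There is an absolute constant $c>0$ with the following property. Let $(\lambda,v)$ be any eigenpair of any square matrix $A$. Suppose we are given $r\in[\epsilon,\alpha]$ and $\kappa\ge\kappa_r$ such that $\|\psi-v\|\le c\epsilon/(r\kappa)$. Then $\lambda$ can be estimated to accuracy $\epsilon$ with probability at least $1-p$ using*
$$\mathbf O\!\left(\frac{\alpha\kappa}{\epsilon}\log\frac1p\right)\text{ queries to }O_A,\qquad \mathbf O\!\left(\frac{r\kappa}{\epsilon}\log\frac1p\right)\text{ queries to }O_\psi.$$

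*Proof.* Here $\beta=5n=\mathbf O(\alpha/\epsilon)$ and $r\ge\epsilon$, so Theorem 1 has $d=\mathbf O(r\kappa/\epsilon)$. This gives both query counts. For small enough $c$ we have $2d\|\psi-v\|\le c_0/16$, so the projection has error at most $c_0/8$.

With an exact projection, step 2 produces the vector $f/n$, and step 3 records $z_k$ with amplitude $\hat f(k)$. These steps apply a contraction. The actual amplitude vector is therefore within $c_0/8$ of $\hat f$.

Call a record *good* if $|\xi_k|\le M$, and *bad* otherwise. By Lemma 5, the bad part of $\hat f$ has norm at most $1/M=c_0/8$. In one run,
$$\Pr(\text{bad})\le(c_0/4)^2,\qquad\Pr(\text{good})+\Pr(\text{bad})\ge(7c_0/8)^2.$$
Hence $\Pr(\text{good})-\Pr(\text{bad})\ge c_0^2/2$.

By Hoeffding's inequality, after $\mathbf O(\log(1/p))$ runs the good records outnumber the bad ones with probability at least $1-p$. In that event, the real and imaginary medians are each within $M/n$ of the corresponding part of $z$. The output error is at most $2\sqrt2\,\alpha M/n\le\epsilon$. ∎

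*Remark.* If $O_A$ acts on $q$ qubits, the circuit uses $\mathbf O(q+\operatorname{polylog}(n))$ further gates per matrix query. We have not tried to optimize constants, and those given by the proof are large.

### 4.4 Estimation with an unknown condition number

The operator $K$ in (6) does not depend on $\kappa$. We can therefore use it to certify a proposed estimate.

**Theorem 3 (Unknown condition number).** *There are an absolute constant $c'>0$ and an algorithm, given only $\alpha$, $\epsilon$, $p$ and the oracles, with the following property. Suppose $\|\psi-v\|\le c'/\kappa_\epsilon$, and put $L=\log(1/p)+\log\log(4\kappa_\epsilon)$. With probability at least $1-p$, the algorithm halts with an $\epsilon$-accurate estimate after $\mathbf O(\alpha\kappa_\epsilon L/\epsilon)$ queries to $O_A$ and $\mathbf O(\kappa_\epsilon L)$ queries to $O_\psi$.*

*Proof.* Every output $\mu$ of the algorithm above has $|\mu|\le2\sqrt2\alpha$. For such a $\mu$, apply Lemma 3 to
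$$C(y)=\begin{bmatrix}(2\alpha y-\mu)/\epsilon&-1\end{bmatrix},\qquad\beta=3\alpha/\epsilon,\qquad r=\epsilon.$$
Put $\xi=(\lambda-\mu)/\epsilon$. The $2\times2$ matrix $I-K$ annihilates $(1,\xi)$. Its other eigenvalue is $\gamma^2$ for some $\gamma\ge1/(16\kappa_\epsilon)$. The square roots of its diagonal entries are therefore
$$a_0=\frac{\gamma|\xi|}{\sqrt{1+|\xi|^2}},\qquad a_1=\frac{\gamma}{\sqrt{1+|\xi|^2}}.$$
A Hadamard test of the block encoding of $K$ on $|i\rangle$ returns the minus outcome with probability $a_i^2/2$. Amplitude estimation thus finds $a_i$ to error $h$ with $\mathbf O(1/h)$ calls.

For $j=0,1,\ldots$, put $h_j=2^{-j}/200$ and $p_j=p/(6(j+1)^2)$. Stage $j$ proceeds as follows.

1. Run Theorem 2 with accuracy $\epsilon/2$, scale $r=\epsilon$, bound $\kappa=2^j$ and failure probability $p_j$. Call the output $\mu$.
2. Estimate $a_0$ and $a_1$ to error $h_j$, each as a median of $\mathbf O(\log(1/p_j))$ runs.
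3. Output $\mu$ if the estimates satisfy $\tilde a_1-\tilde a_0>2h_j$.

Let $J=\lceil\log_2\kappa_\epsilon\rceil$. For $j\le J$, each run of amplitude estimation makes $\mathbf O(\kappa_\epsilon)$ state preparations. By Lemma 1, it succeeds with probability at least $2/3$ when $c'$ is small. The hypotheses of Theorem 2 also hold at stage $J$. Since $3\sum_jp_j<p$, with probability at least $1-p$ all medians through stage $J$ are accurate, as is the candidate at stage $J$ if that stage is reached.

On this event, acceptance implies $a_1>a_0$, and hence $|\lambda-\mu|<\epsilon$. At stage $J$ we have $|\xi|\le1/2$, so $a_1-a_0\ge\gamma/\sqrt5>4h_J$ and the test accepts. Summing the costs over $j\le J$ gives the stated bounds. ∎

## 5 Lower bounds

Section 5.1 bounds the cost of distinguishing members of an analytic family of oracles. We apply it near an arbitrary eigenpair in Section 5.2 and to explicit matrices in Section 5.3. The bounds concern circuits with $Q_A$ matrix queries and $Q_\psi$ state preparations, which must work for every valid choice of oracles.

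### 5.1 Analytic families of oracles

Say that a matrix family $O(\zeta)$ has *growth* $a\ge0$ if it is holomorphic near the disk $|\zeta|\le4$, is unitary for real $\zeta$ in the disk, and has norm at most $e^a$ on the disk.

**Lemma 6.** *Let $\mathcal I$ and $\zeta_0$ be as in (4). Suppose the two oracles range over families of growth $a_A$ and $a_\psi$. If a circuit accepts with probability at most $p\le1/3$ on $\mathcal I$ and at least $1-p$ at $\zeta_0$, then*
$$a_AQ_A+a_\psi Q_\psi=\mathbf\Omega(\log(1/p)).$$
*The constant depends only on $\mathcal I$ and $\zeta_0$.*

*Proof.* Continue each inverse query holomorphically as $O(\bar\zeta)^\dagger$, and call the resulting circuit $V(\zeta)$. If $\Pi$ is the accepting projection, the acceptance probability extends to the holomorphic function
$$P(\zeta)=\langle0|V(\bar\zeta)^\dagger\Pi V(\zeta)|0\rangle.$$
On the disk, $|P|\le E=e^{2(a_AQ_A+a_\psi Q_\psi)}$. By (4), $2/3\le p^\omega E$. This proves the claim when $p$ is below a constant depending on $\omega$. For larger $p\le1/3$, first take the majority of a constant number of runs. ∎

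We construct matrix oracles as follows. Let $Y(\zeta)$ be a matrix polynomial with $\|Y(\zeta)\|\le3/4$ and $\|Y(\zeta)-Y(0)\|\le a$ on the disk. With $Y^\sharp(\zeta)=Y(\bar\zeta)^\dagger$, put
$$O(\zeta)=\begin{bmatrix}Y&(I-YY^\sharp)^{1/2}\\(I-Y^\sharp Y)^{1/2}&-Y^\sharp\end{bmatrix},\tag{12}$$
where the square roots are defined by the binomial series. For real $\zeta$, this is the Halmos unitary dilation of $Y(\zeta)$. The series is Lipschitz on matrices of norm at most $9/16$, so $\|O(\zeta)-O(0)\|=\mathbf O(a)$. Hence (12) has growth $\mathbf O(a)$.

### 5.2 Lower bound near every eigenpair

**Theorem 4 (Local optimality).** *Let $\|A\|\le\alpha/2$, and let $(\lambda,v)$ be any eigenpair. Let $\epsilon\le\alpha/32$, $r\in[\epsilon,\alpha]$ and $\kappa=\kappa_r(A,v)$. Suppose a circuit achieves accuracy $\epsilon$ with probability at least $1-p$ whenever it is given a matrix $A'$ and an exact unit eigenvector $v'$ with*
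$$\|A'-A\|\le\frac{48\epsilon}\kappa,\qquad\|v'-v\|\le\frac{4\epsilon}{r\kappa},\qquad\kappa_r(A',v')\le48\kappa.$$
*Then*
$$Q_A+\frac\alpha rQ_\psi=\mathbf\Omega\!\left(\frac{\alpha\kappa}\epsilon\log\frac1p\right).$$
*Theorem 2 attains this bound on the same inputs.*

*Proof.* Put $s=\max(r,8\epsilon)$. By (2), $\kappa/8\le\kappa_s\le\kappa$ and $s\kappa_s\ge r\kappa$.

Let $N=A-\lambda$ and $G=I+NN^\dagger/s^2$. The squared objective in (1) at scale $s$ is $\langle\ell,G\ell\rangle$, so Cauchy–Schwarz gives $\kappa_s^{-2}=\langle v,G^{-1}v\rangle$. Set $y=G^{-1}v$ and $u=N^\dagger y/s^2$. Using $Nv=0$, we obtain
$$v=y+Nu,\qquad\langle v,u\rangle=0,\qquad\|y\|^2+s^2\|u\|^2=\kappa_s^{-2}.$$

For complex $\tau$, define
$$A_\tau=A+(\tau y+\tau^2u)v^\dagger.$$
The first two identities give $A_\tau(v+\tau u)=(\lambda+\tau)(v+\tau u)$. For $|\tau|\le4\epsilon\le s/2$, the third gives
$$\|A_\tau-A\|\le\frac{3|\tau|}{2\kappa_s}\le\min\left(6\epsilon,\frac{48\epsilon}\kappa\right),\qquad|\tau|\|u\|\le\min\left(\frac12,\frac{4\epsilon}{r\kappa}\right).\tag{13}$$

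For real $\tau$ in this range, let $v_\tau$ be the normalization of $v+\tau u$. Then $\|v_\tau-v\|\le|\tau|\|u\|$. To bound its condition number, let $\ell$ attain $\kappa_s(A,v)$. Since $|\tau\langle\ell,u\rangle|\le1/2$, we have $|\langle\ell,v_\tau\rangle|\ge1/\sqrt5$. Moreover,
$$\|(A_\tau-\lambda-\tau)^\dagger\ell\|\le\|N^\dagger\ell\|+\tfrac54s\|\ell\|.$$
Rescaling $\ell$ shows that $\kappa_s(A_\tau,v_\tau)\le\frac94\sqrt5\,\kappa_s\le6\kappa$. By (2), $\kappa_r(A_\tau,v_\tau)\le48\kappa$. All these inputs therefore satisfy the promise.

Put $\tau=\epsilon\zeta$. By (13), the dilation (12) of $A_\tau/\alpha$ has growth $\mathbf O(\epsilon/(\alpha\kappa))$. To prepare $v_\tau$, follow a fixed preparation of $v$ by
$$\exp\!\left(\arctan(\tau\|u\|)\,\frac{uv^\dagger-vu^\dagger}{\|u\|}\right),$$
or by the identity if $u=0$. Since $|\arctan x|\le2|x|$ for complex $|x|\le1/2$, this family has growth $8\epsilon/(r\kappa)$.

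Accept when the real part of the estimate exceeds $\operatorname{Re}\lambda+3\epsilon/2$. Lemma 6 with $\mathcal I=[-1,0]$ and $\zeta_0=3$ gives the lower bound. For the matching upper bound, apply Theorem 2 with the bound $48\kappa$. ∎

### 5.3 Separate bounds for the two oracles

**Theorem 5 (Worst-case optimality).** *Fix $0<c\le1$. Let $\kappa\ge3$ and $\epsilon\le c\alpha/(8\kappa)$. Consider diagonalizable $2\times2$ matrices with real spectra and $\kappa_S\le\kappa$. A circuit that solves the estimation problem for all guiding states within distance $c/\kappa$ must have both*
$$Q_A=\mathbf\Omega\!\left(\frac{\alpha\kappa}\epsilon\log\frac1p\right)\qquad\text{and}\qquad Q_\psi=\mathbf\Omega\!\left(\kappa\log\frac1p\right).$$
*The second constant may depend on $c$. No algorithm solves the problem for all guiding states within distance $2/\kappa$.*

*Proof.* Scale so that $\alpha=1$, and let
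$$A_s=\begin{bmatrix}0&1/2\\2s^2&0\end{bmatrix},\qquad s_0=\frac1\kappa.$$
For $0<s\le1/2$, the eigenvalues are $\pm s$ and the eigenvectors are $(1,\pm2s)$. These lie at angles $\pm\arctan(2s)$ from $(1,0)$, and they give $\kappa_S=1/(2s)$.

For the first bound, put $s=s_0+\epsilon\zeta$. On the disk $|\zeta|\le4$ we have $\|A_s\|=1/2$ and $\|A_s-A_{s_0}\|\le20\epsilon/\kappa$. For real $\zeta$ we have $1/(2\kappa)\le s\le1/2$, so $\kappa_S\le\kappa$. The unit eigenvector for $+s$ moves by at most $8\epsilon\le c/\kappa$, so one fixed guiding state serves the whole family. Accept when the real part of the estimate exceeds $s_0+3\epsilon/2$. Apply (12) and Lemma 6 with $a_A=\mathbf O(\epsilon/\kappa)$, $a_\psi=0$, $\mathcal I=[-1,0]$ and $\zeta_0=3$.

For the second bound, fix $A_{s_0}$ and put $\theta=\arctan(2/\kappa)$. Let $O_\psi$ rotate $(1,0)$ by the angle $\zeta\theta$. This family has growth $8/\kappa$. It gives a valid guide for $-s_0$ when $\zeta\in[-1,-1+c/2]$, and for $+s_0$ when $\zeta=1$. Since $\epsilon<s_0$, the sign of the estimate's real part distinguishes these cases. Apply Lemma 6 with $a_A=0$.

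Finally, $(1,0)$ is within $2/\kappa$ of both unit eigenvectors of $A_{s_0}$. Their eigenvalues differ by more than $2\epsilon$, so no output distribution can succeed for both. ∎

## 6 Discussion

Given a sufficiently accurate eigenvector, an eigenvalue of any matrix can be estimated at a cost controlled by one approximate left eigenvector. The other eigenvalues matter only through (1). Theorem 5 also shows that, for small $\epsilon$, the factor $\kappa_S$ in the matrix query count of [1] cannot be reduced in the worst case at guiding error $c/\kappa_S$. Our saving in matrix queries occurs when the target eigenvalue is better conditioned than the matrix as a whole.

Transcorrelated Hamiltonians illustrate the distinction. Let $A=e^{-J}He^J$ with $H$ and $J$ Hermitian, and let $\phi$ be a unit eigenvector of $H$ for a simple eigenvalue $\lambda$. Then $\kappa(\lambda)=\|e^J\phi\|\|e^{-J}\phi\|$, which depends only on the distribution of $J$ in that one state.

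Like the estimator of [1], ours needs a guiding state close to the eigenvector. By Theorem 5, a constant overlap cannot suffice without a further promise. It remains open which local promises would allow it. We also make no claim about eigenvalue transformation on general input states, where many eigenvalues contribute at once.

## Appendix A Analysis of the local condition number

This appendix proves the comparisons used in Section 1.2.

### A.1 Upper bounds

**Proposition 7.** *For every eigenpair and every $r>0$, the following hold.*

1. *$\kappa_r\le(1+4\alpha^2/r^2)^{1/2}$.*
2. *If $\lambda$ is nondefective with spectral projection $\Pi_\lambda$, then $\kappa_r\le\|\Pi_\lambda\|\le\|S\|\|S^{-1}\|$ for every Jordan basis $S$. For simple $\lambda$, $\|\Pi_\lambda\|=\kappa(\lambda)$.*
3. *If $\mu$ is not an eigenvalue and $|\mu-\lambda|\le r$, then $\kappa_r\le3|\mu-\lambda|\,\|(\mu-A)^{-1}\|$.*
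4. *If $\lambda$ is real and $n\ge2$, then*
$$\kappa_r\le10\left(1+\frac\alpha{(n-1)r}\right)\max_{0\le j<n}\|\mathbf U_j(A/\alpha)\|.$$

*Proof.* For part 1, take $\ell=v$. For the other parts, let $B$ be a matrix with $Bv=v$ and take $\ell=B^\dagger v$. This gives
$$\kappa_r\le\|B\|+\|B(A-\lambda)\|/r.\tag{14}$$

For part 2, take $B=\Pi_\lambda$, so the second term vanishes. The matrix $S^{-1}\Pi_\lambda S$ is a coordinate projection. For simple $\lambda$, we have $\Pi_\lambda=v\ell^\dagger$, where $\ell$ is the left eigenvector with $\langle\ell,v\rangle=1$.

For part 3, take $B=(\mu-\lambda)(\mu-A)^{-1}$. Then $B(A-\lambda)=(\mu-\lambda)(B-I)$ and $\|B\|\ge1$.

For part 4, write $\alpha_{\mathbf U}$ for the maximum in the statement. Put $m=n-1$ and $x=\lambda/\alpha=\cos\theta$. The identities $\mathbf T_0=\mathbf U_0$, $2\mathbf T_1=\mathbf U_1$ and $2\mathbf T_j=\mathbf U_j-\mathbf U_{j-2}$ show that $\|\mathbf T_j(A/\alpha)\|\le\alpha_{\mathbf U}$ for $j\le m$. The Christoffel–Darboux kernel
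$$D(y)=\frac12+\sum_{j=1}^{m-1}\mathbf T_j(x)\mathbf T_j(y)$$
satisfies
$$2(y-x)D(y)=\mathbf T_m(y)\mathbf T_{m-1}(x)-\mathbf T_{m-1}(y)\mathbf T_m(x).$$
Hence $\|D(A/\alpha)\|\le m\alpha_{\mathbf U}$ and $\|D(A/\alpha)(A-\lambda)\|\le\alpha\alpha_{\mathbf U}$.

Sum the inequality $\cos^2(j\theta)+\cos^2(2j\theta)\ge7/16$ over $1\le j\le(m-1)/2$. Each index occurs at most twice, so
$$D(x)\ge\frac12+\frac7{32}\left\lfloor\frac{m-1}2\right\rfloor\ge\frac m{10}.$$
Now apply (14) with $B=D(A/\alpha)/D(x)$. ∎

With $n=\mathbf\Theta(\alpha/\epsilon)$, part 4 gives $\kappa_\epsilon=\mathbf O(\alpha_{\mathbf U})$.

### A.2 An exponential separation

Let $L_n$ be the $n\times n$ lower shift matrix, let $0<\lambda\le1/2$, and let $T$ satisfy $\|T\|\|T^{-1}\|\le2$. Put $\alpha=1$ and
$$A=T\left(\lambda\oplus\tfrac12L_n\right)T^{-1}.$$
The spectrum is real, $\lambda$ is simple, and $\kappa_r\le2$ for every $r$.

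The first column of $\mathbf U_{n-1}(L_n/2)$ lists the coefficients of $\mathbf U_{n-1}(x/2)$. Their absolute values sum to $\sum_j\binom{n-1-j}{j}$, which is the $n$th Fibonacci number $\mathrm{Fib}_n$. Therefore
$$\alpha_{\mathbf U}\ge\|\mathbf U_{n-1}(A)\|\ge\frac{\mathrm{Fib}_n}{2\sqrt n}.$$
For $n=\mathbf\Theta(1/\epsilon)$, the guarantee of [1, Theorem 3] thus asks for exponentially many queries and an exponentially accurate guiding state. At constant failure probability, Theorem 2 uses $\mathbf O(1/\epsilon)$ matrix queries and $\mathbf O(1)$ preparations of a state within a small constant distance of $v$.
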